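\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate,algorithm,algorithmic}
\usepackage[mathscr]{eucal}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Pj}{\bm{\Pi}}
\newcommand{\Xe}{\bm{\mathscr{X}}}
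\newcommand{\Te}{\bm{\mathscr{T}}}
\newcommand{\Ee}{\bm{\mathscr{E}}}
\newcommand{\Ye}{\bm{\mathscr{Y}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal CP Rank Reduction in Time Linear in the\\ Tensor Order Using Mode Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for reducing the rank of an $I_1\times\cdots\times I_N$ tensor stored in CP format with $R$ terms. It returns $K$ terms whose error is within a factor $1+\varepsilon$ of the best possible, up to an arbitrarily small additive term. It uses $O(R^2\sum_n I_n+R^5N)+f(K,\varepsilon)$ operations on real numbers, where $f$ depends on nothing but $K$ and $\varepsilon$. The cost is therefore linear in the order $N$, with a coefficient that is independent of the target rank and the accuracy. Published algorithms with this guarantee take time exponential in $N$. We assume nothing about conditioning, coherence or uniqueness, and a best approximation need not exist.
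\end{abstract}

\section{Introduction}

The CP format stores an $N$-way tensor with an amount of data that is linear in $N$. Sums and products of CP tensors have more terms than their operands, so any long computation in this format must repeatedly reduce the rank \citep{beylkin2002,beylkin2005}. The usual tools are alternating least squares (ALS) and the tensor interpolative decomposition (ID) of \citet{biagioni2015}, which \citet{malik2020} accelerate and analyze using \textsc{TensorSketch}. Neither is guaranteed to come close to the best approximation of the target rank. The algorithm of \citet{song2019} does come close, but its cost is exponential in $N$, which is the growth the format is meant to avoid. In this paper, we show that near-optimal error and cost linear in $N$ can be had together. Our contributions are these:
\begin{itemize}
\item We give a $(1+\varepsilon)$-approximation algorithm for rank-$K$ approximation of a CP tensor. Its cost is linear in $N$, plus an additive term that depends only on $K$ and $\varepsilon$.
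\item We show that in any $K$-term decomposition, however ill-conditioned, all but a bounded number of modes are well behaved, in a sense which is uniform in $N$.
\item We extend the product test of \citet{harrow2013} from one vector to $K$ terms with arbitrary cancellation, and give a matching rounding procedure.
\item We obtain a corresponding result when an error tolerance is prescribed and the rank is to be minimized.
\end{itemize}

\subsection{Tensors and the CP Decomposition}

Script letters denote tensors and bold capitals denote matrices. The $k$th column of $\Y$ is $y_k$. Bold lowercase letters denote row vectors. Thus $\one$ is a row of ones, and $\one_c$ is the indicator of a set $c$. We write $\odot$ for the Khatri--Rao (columnwise tensor) product and $\circledast$ for the Hadamard product. An unmarked norm is the Euclidean norm for vectors and tensors, and the spectral norm for matrices.

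Let $[N]=\{1,\ldots,N\}$. For a set of modes $S\subseteq[N]$, let $S^c=[N]\setminus S$ and $\Hc_S=\bigotimes_{n\in S}\Rb^{I_n}$, with $\Hc_\emptyset=\Rb$. We reorder tensor factors without comment. A \emph{product vector} in $\Hc_S$ is a tensor product of one vector per mode. Given matrices $\A^{(n)}$, we write $\A^S=\bigodot_{n\in S}\A^{(n)}$. Our input is
\begin{equation}\label{eq:X}
\Xe=\sum_{r=1}^R\lambda_r\,a_r^{(1)}\otimes\cdots\otimes a_r^{(N)},
\end{equation}
specified by its weights $\lambda_r$ and its factor matrices $\A^{(n)}\in\Rb^{I_n\times R}$, which have unit columns. A \emph{rank-$K$ tensor} is a sum of $K$ product vectors, some of which may be zero.

We count operations on exact real numbers. An SVD is charged its usual cubic cost, and finding the real roots of a univariate polynomial is charged a cost polynomial in the degree.

\subsection{Rank Reduction}

\subsubsection{Tensor Interpolative Decomposition}

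Tensor ID keeps $K<R$ of the terms in \eqref{eq:X} and changes their weights. \citet{malik2020} bound its error in terms of the $(K+1)$th singular value of the matrix whose columns are the $R$ terms. That quantity depends on the representation of $\Xe$. For example, $\Xe=\sum_{r=1}^R e_r\otimes e_1\otimes\cdots\otimes e_1$ has rank one, but every rank-$K$ ID of this representation has relative error at least $\sqrt{1-K/R}$.

\subsubsection{Best Approximation}

We compare instead with
\[
\OPT=\inf\{\|\Xe-\Te\|:\Te\text{ is a rank-}K\text{ tensor}\}.
\]
This infimum need not be attained \citep{desilva2008}. Nearly optimal tensors then consist of very large terms that almost cancel, as in $\epsilon^{-1}(e_1+\epsilon e_2)^{\otimes N}-\epsilon^{-1}e_1^{\otimes N}$. A small change in one factor can have an arbitrarily large effect on such a sum. This is the main difficulty when $K\geq2$.

\subsection{Basics of Multiplier Norms and the Product Test}\label{sec:basics}

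We use two norms that account for cancellation. Let $\G\in\Rb^{K\times K}$ be positive semidefinite, and let $\Y,\Z$ have $K$ columns. Define
\[
|\Y|_\G=\tr(\Y\G\Y^\top)^{1/2},\qquad
\|\Z\|_\G=\inf\{b\geq0:(\Z^\top\Z)\circledast\G\preceq b^2\G\}.
\]
Either may vanish on a nonzero matrix, and the second may be infinite. If $\G=\Th^\top\Th$, then $|\Y|_\G=\|\sum_k y_k\otimes\theta_k\|$. We call $\|\Z\|_\G$ the \emph{multiplier norm}, because it is the best constant in the inequality
\begin{equation}\label{eq:mult}
|\Z\odot\Y|_\G\leq\|\Z\|_\G\,|\Y|_\G\qquad\text{for all }\Y.
\end{equation}
If $z_k\in\Hc$ and $y_k\in\Hc\otimes\Hc'$, then $\ip{\Z,\Y}$ is the matrix with columns $(z_k^\top\otimes\I)y_k\in\Hc'$. In particular, $\ip{\Z,\Z}$ is the row vector of squared column norms.

Let $\Sym$ be the orthogonal projection of $\Hc_S\otimes\Hc_S$ onto the vectors that are invariant, for each $n\in S$, under exchange of the two copies of mode $n$. For $v\in\Hc_S$, define the \emph{defect}
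\[
\Delta(v)=\big(1-\|v\|^2,\ (\I-\Sym)(v\otimes v)\big).
\]
It vanishes on unit product vectors. Its second component is the one measured by the product test of \citet{harrow2013}. We apply $\Delta$, and other functions of vectors, to matrices column by column.

The \emph{greedy product vector} of a unit vector $v\in\Hc_S$, $S\neq\emptyset$, is defined recursively. For one mode it is $v$. Otherwise, take leading left and right singular vectors $a,b$ of the unfolding of $v$ along its first mode, and return the tensor product of $a$ with the greedy product vector of $b$.

\section{Other Related Work}

\citet{song2019} give relative-error algorithms for CP approximation. With output rank $K$, their cost contains a term $\exp(O(NK^2/\varepsilon))$. Their bicriteria algorithm has output rank $O((K/\varepsilon)^{N-1})$, and that of \citet{mahankali2024} has output rank $K^{N-1}$; see Table~2 of the latter paper. \citet{bhaskara2014} treat decompositions with bounded factors. \citet{reynolds2016} study a randomized form of ALS.

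For $K=1$, the problem is closely related to learning the nearest product state of a quantum system. \citet{bakshi2025} solve that problem to additive error $\varepsilon$ in time $N^{\mathrm{poly}(1/\varepsilon)}$. We use the same local coordinates for product vectors as they do. \citet{bao2026} show that randomly coloring the modes with a bounded number of colors changes the best product fidelity by a small additive amount. This is the closest precedent for our hashing step. Our analysis has to be different, since we need relative error and several terms that may cancel. Related recent work treats nuclear tensor norms \citep{bernasconi2026} and the proper learning of tensor trains and tree networks \citep{cedillo2026}. A tensor train of small rank can have CP rank exponential in $N$, so it does not provide a CP approximation of small rank.

For inputs of rank exactly $K$, reconstruction algorithms with polynomial dependence on $N$ are known \citep{bhargava2021,peleg2024}. \citet{draisma2014} show that bounded border rank is defined by equations whose degree is independent of $N$. These results are algebraic and do not control the error for a general input.

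Several ingredients of our proofs come from earlier work. Lemma~\ref{lem:core} is a quantitative relative of rank concentration \citep{agrawal2013}, and it uses the maximum volume principle which underlies ID \citep{goreinov1997}. Lemma~\ref{lem:subspace} uses the orthogonal decomposition of \citet{efron1981}. Lemma~\ref{lem:greedy} follows the analysis of the product test by \citet{soleimanifar2022}. Like \citet{song2019}, we solve a small problem by real algebraic methods.

\section{Near-Optimal Rank Reduction Using Mode Hashing}\label{sec:method}

We hash the modes into a bounded number of buckets and look for a rank-$K$ approximation in which each bucket is a single mode. Polynomial constraints certify that the factor for each bucket can be split into product vectors. A bucket may contain one exceptional mode on which the constraints fail, and we identify this mode from the bits of its label.

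The method uses constants $L$, $\kappa$ and $\zeta$ that depend only on $K$, an integer $M\geq2$ equal to $\varepsilon^{-2}$ times such a constant (rounded up), and $D=K(M^2+1)$. These are fixed in Section~\ref{sec:proofs}.

\paragraph{Buckets and subspaces.}
Draw independent uniformly random maps $h:[N]\to[L]$ and $h':[N]\to[M]$. The \emph{buckets} are $B_l=h^{-1}(l)$ and the \emph{sub-buckets} are $B_{li}=B_l\cap h'^{-1}(i)$. A \emph{cell} is a subset of a sub-bucket. For a nonempty cell $C$, let $\mathbf{X}_{(C)}$ be the unfolding of $\Xe$ whose rows correspond to $C$. Let $\Vc_C\subseteq\Hc_C$ be spanned by its leading $\min(D,\operatorname{rank}\mathbf{X}_{(C)})$ left singular vectors. Put $\Vc_\emptyset=\Rb$.

For $S\subseteq B_l$, let $\Pj_S$ be the orthogonal projection onto $\bigotimes_i\Vc_{S\cap B_{li}}$. It acts on tensors through the modes in $S$. A matrix with $K$ columns is \emph{admissible for $S$} if each column has the form $\bigotimes_i v_i$ with $v_i\in\Vc_{S\cap B_{li}}$. Such a matrix is described by at most $KMD$ real numbers.

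\paragraph{States and tests.}
A \emph{state} consists of a number $\eta>0$, a matrix $\U_l$ admissible for $B_l$ for each $l\in[L]$, and symmetric matrices $\Gam_l\succeq\U_l^\top\U_l$, such that
\begin{equation}\label{eq:state}
\Big\|\Xe-\sum_{k=1}^K u_k\Big\|\leq\eta+\delta,\qquad\text{where }\ \U=\bigodot_{l=1}^L\U_l,\quad\delta=\frac{\kappa\eta}{\sqrt M}.
\end{equation}
Let $\G=\Gam_1\circledast\cdots\circledast\Gam_L$, and let $\G_{-l}$ be the same product with $\Gam_l$ omitted. A set $S\subseteq B_l$ \emph{passes} at this state if there is a matrix $\V$, admissible for $S$ and with columns of norm at most 1, such that
\begin{align}
\|\V\|_{\G_{-l'}}&\leq\kappa\quad\text{for all }l'\in[L],\label{eq:T1}\\
|\U_l-\V\odot\ip{\V,\U_l}|_{\G_{-l}}&\leq\delta,\label{eq:T2}\\
|\Delta(\V)|_\G&\leq\delta.\label{eq:T3}
\end{align}
We call $\V$ a \emph{witness}. Condition \eqref{eq:T2} says that $\V$ splits off from $\U_l$, and \eqref{eq:T3} says that $\V$ passes the product test.

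\paragraph{Patterns and plans.}
Number the modes of each sub-bucket consecutively from 0. The \emph{label} of mode $n$ consists of this number and $h'(n)-1$, written in binary with $\lceil\log_2N\rceil$ and $\lceil\log_2M\rceil$ bits. Each bit divides each bucket into two \emph{halves}, which need not have equal size. The \emph{pattern} of a state records which halves pass. From a pattern we form a list of disjoint sets, its \emph{plan}, by treating each bucket $B_l$ as follows.
\begin{itemize}
\item If both halves pass for some bit, add the two halves for the first such bit.
\item Otherwise, if there is $j\in B_l$ such that the failing halves of $B_l$ are exactly those containing $j$, add $B_l\setminus\{j\}$.
\item In any other case, discard the pattern.
\end{itemize}
Empty sets are dropped from the plan. A plan covers all but at most one mode of each bucket.

Algorithm~\ref{alg:main} states the method, and Algorithm~\ref{alg:round} states its rounding step. Proposition~\ref{prop:main} is our main result. The cost bound is proved in Section~\ref{sec:complexity} and the error bound in Section~\ref{sec:proofs}.

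\begin{algorithm}[htb]
\caption{CP rank reduction by mode hashing (proposal)}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} CP tensor $\Xe$, target rank $K<R$, $\varepsilon\in(0,1]$, $\gamma>0$
\STATE {\bfseries Output:} rank-$K$ CP tensor $\hat\Xe$
\STATE Draw $h$ and $h'$
\STATE List all patterns that occur at some state, and form their plans
\STATE Call a state \emph{feasible} if all sets of some listed plan pass at it; return 0 if there is none
\STATE Find a feasible state whose $\eta$ is within $\gamma/4$ of the infimum over feasible states, with such a plan $S_1,\ldots,S_p$ and witnesses $\V_1,\ldots,\V_p$
\STATE Round each $\V_i$ to $\hat\V_i$ using Algorithm~\ref{alg:round}
\STATE Return $\hat\Xe=\sum_k\big(\prod_{i}\hat v_{i,k}v_{i,k}^\top\big)u_k$, where $\hat v_{i,k}v_{i,k}^\top$ acts on the modes in $S_i$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
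\caption{Rounding to product vectors (proposal)}\label{alg:round}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\V$ with $K$ columns in $\Hc_S$
\STATE {\bfseries Output:} $\hat\V$ whose columns are product vectors
\STATE Divide the columns into clusters of diameter at most $\zeta$, as in Lemma~\ref{lem:calc}(v)
\STATE In each cluster where all columns have $\|\Delta(v_k)\|\geq\zeta$, set all $\hat v_k=0$
\STATE In each other cluster, pick $b$ with $\|\Delta(v_b)\|<\zeta$ and compute the greedy product vector $\phi=\bigotimes_n\phi^{(n)}$ of $v_b/\|v_b\|$
\STATE For each $k$ in that cluster, set $\hat v_k=\ip{v_k,\phi}\bigotimes_{n\in S}\big(v_k^{[n]}/\ip{v_k,\phi}\big)$, where $v_k^{[n]}$ is $v_k$ contracted with $\phi^{(n')}$ in every mode $n'\neq n$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Near-optimal CP rank reduction]\label{prop:main}
There are a computable function $C(K)$ and an absolute constant $c_0$ for which the following holds. For every CP tensor \eqref{eq:X}, every $K<R$, every $\varepsilon\in(0,1]$ and every $\gamma>0$, Algorithm~\ref{alg:main} returns the factors of a rank-$K$ tensor $\hat\Xe$ which satisfies
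\[
\|\Xe-\hat\Xe\|\leq(1+\varepsilon)\,\OPT+\gamma
\]
with probability at least $4/5$. The number of operations is at most
\begin{equation}\label{eq:cost}
O\Big(R^2\sum_{n=1}^N I_n+R^5N\Big)+\exp\big(C(K)\,\varepsilon^{-c_0}\big),
\end{equation}
where the constant in $O(\cdot)$ is absolute.
\end{proposition}

\begin{remark}
The cost does not depend on $\gamma$. Some additive term is necessary, since $\OPT$ can be zero for a tensor whose rank exceeds $K$.
\end{remark}

\begin{remark}
An exponential term in \eqref{eq:cost} is to be expected. Under the exponential time hypothesis, time $2^{o(\varepsilon^{-1/4})}$ is impossible in the bit model even for $K=1$ and $N=3$ \citep{song2019}. Our function $C(K)$, however, is an iterated exponential and is probably far from the truth. Proposition~\ref{prop:main} is a statement about complexity in exact arithmetic. We do not claim that Algorithm~\ref{alg:main} is practical.
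\end{remark}

\section{Extending the Result to a Prescribed Tolerance}

In the setting of \citet{beylkin2005}, one fixes a tolerance $0<\tau<\|\Xe\|$ and asks for as few terms as possible. Let $K_\tau$ be the least rank of a tensor within distance $\tau$ of $\Xe$. The following consequence is proved in Section~\ref{sec:proof-tol}.

\begin{proposition}\label{prop:tol}
Let $\beta>1$ and $\varepsilon\in(0,1]$. There is an algorithm which is not told $K_\tau$ and which, with probability at least $1-1/\beta$, does the following. It returns a CP tensor with at most $K_\tau$ terms and error at most $(1+\varepsilon)\tau$, after
\[
O\Big(K_\tau\log(2\beta)\Big[R^2\sum_nI_n+R^5N+f(K_\tau,\varepsilon)\Big]\Big)
\]
operations, where $f$ is a computable function.
\end{proposition}

\section{Complexity Analysis}\label{sec:complexity}

We need a coarse form of the standard bounds for real algebraic computation.

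\begin{fact}[\citealp{renegar1992,basu1996}]\label{fact:qe}
Given $m$ real polynomials of degree at most $d$ in $\nu\geq2$ variables, each of the following takes $(2md)^{\nu^{O(1)}}$ operations. (i) Given a conjunction of sign conditions on them, with some variables existentially quantified, compute an equivalent quantifier-free formula. (ii) List the realizable sign vectors of the polynomials, together with a point realizing each.
\end{fact}

The steps of Algorithm~\ref{alg:main} can be implemented as follows.

\begin{itemize}
\item \emph{Reducing the mode sizes.} Replace each $\A^{(n)}$ by its coordinates in an orthonormal basis of its range. This does not change $\OPT$, since projecting an approximation onto these ranges does not increase its rank or error. Afterwards $I_n\leq R$. This step and the final change back cost $O(R^2\sum_nI_n)$.

\item \emph{Gram arrays.} For each cell $C$ that is needed, compute the Gram matrices of $\A^C$ and $\A^{C^c}$ and the array $\ip{a^C_r\otimes a^C_{r'},\Sym(a^C_s\otimes a^C_{s'})}$. Each is a Hadamard product of one array per mode. In a sub-bucket with $m$ modes, we need the sub-bucket itself, the $m$ cells that omit one mode, and two cells for each of $\lceil\log_2m\rceil$ bits. The other bits are constant on the sub-bucket. Prefix and suffix products give the cells that omit one mode, as well as the complements of the sub-buckets. A binary tree of partial products gives the remaining cells, since those for bit $b$ are unions of $O(m/2^b)$ dyadic blocks. There are $O(N)$ nonempty cells in all, and the cost is $O(R^4N)$.

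\item \emph{Bases.} From the Gram matrices, compute an orthonormal basis of $\Vc_C$ as linear combinations of the columns of $\A^C$. Express the four-way array in this basis. For $C\subseteq B_{li}$, also compute the inner products between the vectors obtained by contracting a basis vector of $\Vc_C$ with one of $\Vc_{B_{li}}$. This costs $O(R^5)$ per cell.

\item \emph{The search on lines 4--6.} Inner products of admissible columns factor over sub-buckets. Hence \eqref{eq:state}--\eqref{eq:T3} are polynomial inequalities with coefficients given by the arrays above. Semidefinite constraints are expressed by principal minors. A state and $2L$ witnesses involve at most $\nu$ variables and $\nu$ inequalities of degree at most $\nu$, where $\nu$ is $M^3$ times a function of $K$. Expanding \eqref{eq:state} costs $R\,2^{\nu^{O(1)}}\leq R^2+2^{\nu^{O(1)}}$.

Use Fact~\ref{fact:qe}(i) to eliminate the witness for each half separately. Then apply Fact~\ref{fact:qe}(ii) to all resulting polynomials and those defining a state. This lists the patterns. For each plan, Fact~\ref{fact:qe}(i) gives the feasible values of $\eta$ as a finite union of intervals. For the chosen value, Fact~\ref{fact:qe}(ii) gives a state and witnesses. There are $O(L\log(MN))$ halves, so the total cost is at most $(\ln 3N)^\mu2^\mu$ with $\mu=\nu^{O(1)}$. By the inequalities $xy\leq x^2/a+ay^2$ and $x^m\leq m!\,e^x$,
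\[
(\ln3N)^\mu2^\mu\leq\frac{(\ln3N)^{2\mu}}{(2\mu)!}+(2\mu)!\,4^\mu\leq3N+2^{\nu^{O(1)}}.
\]

\item \emph{Rounding and output.} A column of a witness is a tensor product, over cells, of CP tensors with $R$ terms. Its greedy product vector can be computed one cell at a time, at cost $O(R^3)$ per mode. The contractions in both algorithms cost no more. The sets of a plan are disjoint, so the total is $O(KR^3N)$, plus $2^{\nu^{O(1)}}$ for the clusters and defects.
\end{itemize}

Adding these costs gives \eqref{eq:cost}. Table~\ref{tab} compares the dependence on the order with earlier guarantees.

\begin{table}[htb]
\centering
\caption{Guarantees for CP rank reduction.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Algorithm & Output rank & Error$/\OPT$ & Growth of cost with $N$\\
\midrule
\citet{malik2020} & $K$ & unbounded & sketch size $3^NK^2$\\
\citet{song2019} & $O((K/\varepsilon)^{N-1})$ & $1+\varepsilon$ & exponential\\
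\citet{song2019} & $K$ & $1+\varepsilon$ & $\exp(O(NK^2/\varepsilon))$\\
Proposal (Alg.~\ref{alg:main}) & $K$ & $1+\varepsilon$ & linear\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

We write $x\lesssim y$ if $x\leq Cy$ for a computable constant $C$ that depends only on $K$, and on $\kappa$ in statements whose hypotheses involve $\kappa$. These constants never depend on $N$, $M$, $R$, the mode sizes or the tensors. Sections~\ref{sec:structure} and~\ref{sec:complete} show that a feasible state with $\eta$ close to $\OPT$ is likely to exist. Section~\ref{sec:sound} shows that every feasible state can be rounded.

\subsection{Properties of Multiplier Norms}

\begin{lemma}\label{lem:calc}
Let $\G,\G'\in\Rb^{K\times K}$ be positive semidefinite.
\begin{enumerate}[(i)]
\item Both $|\Z|_\G$ and $\|\Z\|_\G$ satisfy the triangle inequality, are monotone in $\Z^\top\Z$, and grow by a factor of at most $\|\F\|$ when $\Z$ is replaced by $\F\Z$. Moreover,
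\[
\|\one\|_\G\leq1,\qquad\|\Z\odot\Z'\|_\G\leq\|\Z\|_\G\|\Z'\|_\G,\qquad\|\Z\|_{\G\circledast\G'}\leq\|\Z\|_\G.
\]
\item $\ip{\Z,\Y}=\F(\Z\odot\Y)$ for a linear map $\F$ with $\|\F\|\leq\sqrt K$.
\end{enumerate}
Suppose further that $\|\Z\|_\G\leq\kappa$ and that the columns of $\Z$ have norm at most $\kappa$.
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item If $\Z=\mathbf z$ is a row vector, and $f$ and its first $K$ derivatives are bounded by $\kappa$ on $[-\kappa,\kappa]$, then $\|f(\mathbf z)\|_\G\lesssim1$.
\item If the columns have norm at most $\zeta\leq1$, then $\|\Z^{\odot K}\|_\G\lesssim\zeta$.
\item For $\zeta>0$, there is a partition of $[K]$ into clusters $c$, computed from $\Z$ and $\zeta$ alone, such that columns in the same cluster are within distance $\zeta$ and each $\|\one_c\|_\G$ is bounded in terms of $K$, $\kappa$ and $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
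Part (i) follows from the definitions, \eqref{eq:mult} and the Schur product theorem. For (ii), take $\F=\sum_ie_i^\top\otimes e_i^\top\otimes\I$, where the $e_i$ form an orthonormal basis of the range of $\Z$.

For (iii), Newton's interpolation formula gives, entrywise,
\[
f(\mathbf z)=\sum_{j=0}^{K-1}f[z_1,\ldots,z_{j+1}]\prod_{i\leq j}(\mathbf z-z_i\one).
\]
The divided differences are bounded by $\kappa$, so (i) applies.

For (iv), note that $\bigodot_{k=1}^K(\Z-z_k\one)=0$, since the $k$th factor has a zero $k$th column. In the expansion of this product, every term other than $\Z^{\odot K}$ has a factor $z_k\one$, whose multiplier norm is at most $\zeta$.

For (v), fix $b\in[K]$ and let $\mathbf s=\ip{\Z-z_b\one,\Z-z_b\one}$. Then $\|\mathbf s\|_\G\lesssim1$. Divide $(0,\zeta^2/4)$ into $K$ open intervals of equal length. One of them contains no entry of $\mathbf s$. Apply (iii), with a larger constant, to a smooth function equal to 1 to the left of this interval and 0 to the right. This bounds the multiplier norm of the indicator of a set $c_b\ni b$ of diameter at most $\zeta$. The clusters are the nonempty sets $c_b\setminus\bigcup_{b'<b}c_{b'}$. Their indicators are products of factors $\one_{c_b}$ and $\one-\one_{c_{b'}}$.
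\end{proof}

We apply (iii) to $1/x$, $x^{-1/2}$ and $\operatorname{sign}x$ at arguments bounded away from zero, after extending these functions smoothly. For a cluster $c$, put $\G_c=\G\circledast(\one_c^\top\one_c)$. Norms with respect to $\G_c$ ignore the columns outside $c$. Since $|\Y|_{\G_c}=|\one_c\odot\Y|_\G$, any partition into clusters satisfies
\begin{equation}\label{eq:glue}
|\Y|_{\G_c}\leq\|\one_c\|_\G|\Y|_\G,\qquad
|\Y|_\G\leq\sum_c|\Y|_{\G_c},\qquad
\|\Z\|_\G\leq\sum_c\|\one_c\|_\G\|\Z\|_{\G_c}.
\end{equation}

Next, let $\phi=\bigotimes_{n\in S}\phi^{(n)}$ have unit factors. It determines an orthogonal decomposition of $\Hc_S$ with one component for each $A\subseteq S$. This component has the factor $(\phi^{(n)})^\perp$ for $n\in A$ and the factor $\Rb\phi^{(n)}$ for $n\notin A$. Its \emph{degree} is $|A|$. We identify vectors of degree zero with scalars, and vectors of degree one with stacked vectors $w=(w^{(n)})_{n\in S}$, where $w^{(n)}\perp\phi^{(n)}$. For $w,y$ of degree one, define
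\[
\Exp(w)=\bigotimes_{n\in S}(\phi^{(n)}+w^{(n)}),\qquad
\Exp'(w,y)=\sum_{n\in S}y^{(n)}\otimes\bigotimes_{n'\in S\setminus\{n\}}(\phi^{(n')}+w^{(n')}).
\]
Let $\Exp_d(w)$ be the part of $\Exp(w)$ of degree $d$. For $S'\subseteq S$, let $w|_{S'}$ consist of the blocks with $n\in S'$, so that $\Exp(w|_{S'})\in\Hc_{S'}$.

\begin{lemma}\label{lem:exp}
Suppose $\W$ and $\Y$ have columns of degree one, and $\|\W\|_\G\leq\kappa$. Then
\[
\|\Exp_d(\W)\|_\G\leq\kappa^d/\sqrt{d!},\qquad\|\Exp(\W)\|_\G\lesssim1,\qquad|\Exp'(\W,\Y)|_\G\lesssim|\Y|_\G.
\]
\end{lemma}

\begin{proof}
The $d$th tensor power of the degree one space has a block for each $(n_1,\ldots,n_d)\in S^d$. Let $\F_d$ be the linear map whose component at a $d$-element set $A$ is the average of the $d!$ blocks that list $A$ in some order. By the Cauchy--Schwarz inequality, $\|\F_d\|\leq1/\sqrt{d!}$. We have $\Exp_d(w)=\F_dw^{\otimes d}$ and $\Exp'(w,y)=\sum_{d\geq1}d\,\F_d(y\otimes w^{\otimes(d-1)})$. Now use Lemma~\ref{lem:calc}(i) and \eqref{eq:mult}, and sum over $d$.
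\end{proof}

\subsection{All but Boundedly Many Modes Are Bounded Multipliers}\label{sec:structure}

\begin{fact}\label{fact:plank}
For nonzero vectors $z_1,\ldots,z_K$, there is a unit vector $u$ in their span with $|\ip{u,z_k}|\geq\|z_k\|/(8K^{3/2})$ for all $k$. Indeed, a standard Gaussian vector $g$ in the span satisfies $\|g\|\leq2\sqrt K$ and $|\ip{g,z_k}|\geq\|z_k\|/(4K)$ for all $k$ with probability at least $1/2$.
\end{fact}

\begin{lemma}\label{lem:core}
Consider $K^2+1$ matrices, each with $K$ nonzero columns, and let $\G$ be the Hadamard product of their Gram matrices. The columns of one of them can be rescaled to give a matrix $\Z$ with column norms in $[1,8K^{3/2}]$ and $\|\Z\|_\G\lesssim1$.
\end{lemma}

\begin{proof}
Rescaling the columns of the given matrices does not change $\|\cdot\|_\G$. By Fact~\ref{fact:plank} and an orthogonal change of coordinates, we may assume that each matrix has at most $K$ rows, has first row $\one$, and has column norms in $[1,8K^{3/2}]$.

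Perform $K$ rounds. In round $i$, choose from the rows of all unused matrices a basis of their span with maximum volume. Mark the at most $K$ matrices supplying these rows as used, and let $\Th_i$ be their Khatri--Rao product. The rows of $\Th_i$ include $\one$ and the chosen rows. Some matrix $\Z$ is never used. By Cramer's rule, for every $i$, each row of $\Z$ is a combination of at most $K$ rows of $\Th_i$ with coefficients in $[-1,1]$.

Let $\Th=\bigodot_i\Th_i$. A row of $\Z\odot\Th$ is an entrywise product $\mathbf z\mathbf f_1\cdots\mathbf f_K$, where $\mathbf z$ is a row of $\Z$ and $\mathbf f_i$ is a row of $\Th_i$. If $f_{ii}$ is the $i$th entry of $\mathbf f_i$, then
\[
\prod_{i=1}^K(\mathbf f_i-f_{ii}\one)=0.
\]
Therefore $\mathbf f_1\cdots\mathbf f_K$ is a combination, with coefficients $\lesssim1$, of products that omit at least one $\mathbf f_i$. For each such product, express $\mathbf z$ through the rows of $\Th_i$ for one omitted index $i$, and insert $\one$ for the other omitted indices. This writes $\mathbf z\mathbf f_1\cdots\mathbf f_K$ as a combination of rows of $\Th$ with coefficients $\lesssim1$. The number of rows is bounded in terms of $K$, so $\Z\odot\Th=\F\Th$ with $\|\F\|\lesssim1$. This means that $\|\Z\|_{\Th^\top\Th}\lesssim1$, and Lemma~\ref{lem:calc}(i) gives $\|\Z\|_\G\lesssim1$.
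\end{proof}

Lemma~\ref{lem:core} controls only one matrix. To control all but boundedly many modes at once, we find many disjoint sets of modes, each of which dominates the non-exceptional ones. The next lemma also fixes $L$.

\begin{lemma}\label{lem:sample}
Let $m=K^2+2$. There is an integer $L$ depending only on $K$ with the following property. Let $\Om_1,\ldots,\Om_N$ be positive semidefinite matrices of order $K^2$, and put $\Om(S)=\sum_{n\in S}\Om_n$. There is $J\subseteq[N]$ with $|J|\lesssim1$ such that, with probability at least $9/10$, the map $h$ is injective on $J$ and there are sets $U_1,\ldots,U_m$, formed as unions of disjoint families of buckets, with
\[
\Om(J^c)\preceq4m\,\Om(U_i)\qquad\text{for all }i\in[m].
\]
\end{lemma}

\begin{proof}
Let $d=K^2$ and $\tau_i=(8d)^{i-m}/(640m^2d)$. Writing $J_{<i}=\bigcup_{i'<i}J_{i'}$, define successively
\[
\Sig_i=\Om([N]\setminus J_{<i}),\qquad J_i=\{n\notin J_{<i}:\tr(\Sig_i^+\Om_n)>\tau_i\},\qquad i\in[m].
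\]
The traces for $n\notin J_{<i}$ sum to at most $d$, so $|J_i|\leq d/\tau_i$. Hence $J=\bigcup_iJ_i$ and $J_{>i}=\bigcup_{i'>i}J_{i'}$ satisfy $|J|\leq2d/\tau_1$ and $|J_{>i}|\leq1/(4\tau_i)$. Each $n\in J_{>i}$ has $\Om_n\preceq\tau_i\Sig_i$. It follows that
\begin{equation}\label{eq:threequarters}
\Om(J_i)+\Om(J^c)=\Sig_i-\Om(J_{>i})\succeq\tfrac34\Sig_i.
\end{equation}

Take $L=\lceil10(2d/\tau_1)^2\rceil$. Then $h$ is injective on $J$ with probability at least $19/20$. Condition on such values of $h$ on $J$. From the buckets not meeting $J$, form $m$ disjoint families of $\lfloor(L-|J|)/m\rfloor$ buckets each. The union $R_i$ of the $i$th family contains each $n\notin J$ independently with a common probability $\rho\geq1/(2m)$. With inverse square roots taken on the range of $\Sig_i$, independence gives
\[
\Eb\big\|\Sig_i^{-1/2}\big(\rho^{-1}\Om(R_i)-\Om(J^c)\big)\Sig_i^{-1/2}\big\|_{\mathrm F}^2
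\leq\rho^{-1}\sum_{n\notin J}\tr(\Sig_i^+\Om_n)^2\leq2md\tau_i.
\]
By Markov's inequality, all $m$ of these Frobenius norms are at most $1/4$, except with probability at most $32m^2d\tau_m=1/20$. In that case \eqref{eq:threequarters} gives
\[
\Om(J_i)+\rho^{-1}\Om(R_i)\succeq\tfrac12\Sig_i\succeq\tfrac12\Om(J^c).
\]
Let $U_i$ be the union of $R_i$ and the buckets that meet $J_i$.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $\T^{(1)},\ldots,\T^{(N)}$ each have $K$ unit columns. There is $J\subseteq[N]$ with $|J|\lesssim1$ such that, with probability at least $9/10$, the map $h$ is injective on $J$ and the following hold for each $l\in[L]$, where $\G$ is the Gram matrix of $\T^{B_l^c}$.
\begin{enumerate}[(a)]
\item There is a partition of $[K]$ into clusters with $\|\one_c\|_\G\lesssim1$. For each cluster there are a unit product vector $\phi\in\Hc_{J^c}$ and a matrix $\W$, with columns of degree one and norm at most 1, such that $\|\W\|_{\G_c}\lesssim1$ and $t_k^{(n)}$ is parallel to $\phi^{(n)}+w_k^{(n)}$ for all $k\in c$ and $n\notin J$.
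\item For each $S\subseteq J^c$, the signs of the columns of $\T^S$ can be changed, in a way that does not depend on $l$, so that $\|\T^S\|_\G\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b,k\in[K]$ and $n\in[N]$, define
\[
w_k^{(n,b)}=\begin{cases}t_k^{(n)}/\ip{t_k^{(n)},t_b^{(n)}}-t_b^{(n)}&\text{if }\ip{t_k^{(n)},t_b^{(n)}}^2>1/2,\\ t_b^{(n)}&\text{otherwise.}\end{cases}
\]
In the first case this vector is orthogonal to $t_b^{(n)}$, and its norm is the tangent of the angle between the two lines. In the second case its norm is 1. Let $\Om_n$ be block diagonal, with $b$th block equal to the Gram matrix of $w_1^{(n,b)},\ldots,w_K^{(n,b)}$. Apply Lemma~\ref{lem:sample}, and suppose that its conclusion holds.

Fix $l$. At least $K^2+1$ of the sets $U_i$ are disjoint from $B_l$. By Lemmas~\ref{lem:core} and~\ref{lem:calc}(i), for one such set $U$ there is a column rescaling $\Z$ of $\T^U$ with column norms in $[1,8K^{3/2}]$ and $\|\Z\|_\G\lesssim1$. Divide its columns into clusters of diameter at most $1/(4\sqrt m)$ by Lemma~\ref{lem:calc}(v).

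Fix a cluster $c$ and $b\in c$, and put $\phi^{(n)}=t_b^{(n)}$. Let $\W_S$ have columns $(w_k^{(n,b)})_{n\in S}$. For $k\in c$, the squared sine of the angle between $z_k$ and $z_b$ is at most $1/(16m)$. The first case of the definition therefore applies for all $n\in U$, and
\[
\sum_{n\in U}\|w_k^{(n,b)}\|^2\leq\prod_{n\in U}\big(1+\|w_k^{(n,b)}\|^2\big)-1\leq\frac1{8m}.
\]
On $c$, the matrix $\W_U$ is the degree one part of $\Z$ divided by its degree zero part. The latter has entries of magnitude at least $1/2$. Thus $\|\W_U\|_{\G_c}\lesssim1$ by Lemma~\ref{lem:calc}(i) and~(iii).

Lemma~\ref{lem:sample} gives $\W_{J^c}^\top\W_{J^c}\preceq4m\W_U^\top\W_U$. Hence $\|\W_{J^c}\|_{\G_c}\lesssim1$, and the columns of $\W_{J^c}$ in $c$ have squared norm at most $1/2$. In particular, the second case of the definition does not occur for $k\in c$ and $n\notin J$. This proves (a), with $\W$ equal to $\W_{J^c}$ on $c$ and zero elsewhere.

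For (b), the columns of $\Exp(\W|_S)$ have norms in $[1,\sqrt e]$. By Lemmas~\ref{lem:exp} and~\ref{lem:calc}, normalizing them gives a matrix of multiplier norm $\lesssim1$ with respect to $\G_c$. By \eqref{eq:glue}, these matrices combine to a version $\tilde\T$ of $\T^S$ with changed signs and $\|\tilde\T\|_\G\lesssim1$. Choose $u$ for the columns of $\T^S$ by Fact~\ref{fact:plank}, once for all $l$. By Lemma~\ref{lem:calc}(iii), $\operatorname{sign}(u^\top\tilde\T)\odot\tilde\T$ also has multiplier norm $\lesssim1$. It is the unique version of $\T^S$ whose columns have positive inner product with $u$, so it does not depend on $l$.
\end{proof}

\subsection{Existence of a Good Feasible State}\label{sec:complete}

In this subsection, let $\eta=\OPT+\gamma/4$. Before drawing $h$ and $h'$, fix a tensor $\Te=\sum_k\omega_kt_k^{(1)}\otimes\cdots\otimes t_k^{(N)}$ with unit factors, such that $\Ee=\Xe-\Te$ satisfies
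\[
\|\Ee\|^2\leq\OPT^2+\Big(\frac{\gamma}{4MN}\Big)^2.
\]
For $S\subseteq[N]$, let $\Pm_S$ be the orthogonal projection onto
\[
\Lc_S=\Big\{\sum_ky_k\otimes t_k^{S^c}:y_1,\ldots,y_K\in\Hc_S\Big\}.
\]
These spaces contain $\Te$ and increase with $S$. The tensor $\Te+\Pm_{\{n\}}\Ee$ has rank $K$ and squared error $\|\Ee\|^2-\|\Pm_{\{n\}}\Ee\|^2$, which is at least $\OPT^2$. Therefore
\begin{equation}\label{eq:stationary}
\|\Ee\|\leq\eta,\qquad\|\Pm_{\{n\}}\Ee\|\leq\frac{\eta}{MN}\quad\text{for all }n.
\end{equation}
Let $J$ be the set given by Lemma~\ref{lem:structure} for the factors of $\Te$.

The next lemma shows that $\Te$ almost lies in the subspaces computed by the algorithm. By \eqref{eq:stationary}, the residual has almost no part that involves just one mode, and a part that involves two or more modes rarely fits in one sub-bucket.

\begin{lemma}\label{lem:subspace}
Fix $h$ satisfying the conclusion of Lemma~\ref{lem:structure}. With probability at least $9/10$ over $h'$,
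\[
\|(\I-\Pj_S)\Te\|\lesssim\eta/\sqrt M\qquad\text{for all }l\in[L]\text{ and all }S\subseteq B_l.
\]
\end{lemma}

\begin{proof}
Fix $l$ and $i$. Let $B=B_{li}$ and $\Ye=\Pm_B\Ee$. We first show that
\begin{equation}\label{eq:second}
\Eb\|\Ye\|^2\lesssim\eta^2/M^2.
\end{equation}
Put $F=B_l\setminus J$. Condition on whether $B$ contains an element of $J$. If it does, call this element $j$ and set $d_0=1$. This case has probability at most $1/M$. Otherwise set $d_0=2$. In either case, $B$ contains each element of $F$ independently with probability $1/M$, and the set $F\cup B$ is fixed. Let $\Th=\T^{(F\cup B)^c}$ and $\G=\Th^\top\Th$. By Lemma~\ref{lem:calc}(i), the clusters and coordinates of Lemma~\ref{lem:structure}(a) satisfy the same bounds for this $\G$.

Since $\Ye\in\Lc_B$, we can write $\Ye=\sum_c\Ye_c$ with
\begin{equation}\label{eq:Yc}
\Ye_c=\sum_{k\in c}y_k\otimes\Exp(w_k|_{F\setminus B})\otimes\theta_k,\qquad y_k\in\Hc_B.
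\end{equation}
Contracting with $\phi$ in the modes of $F\setminus B$, and using \eqref{eq:glue}, gives $|\Y|_{\G_c}\leq\|\Ye_c\|\lesssim\|\Ye\|$. Let $\Y_0$ and $\Y_1$ be the parts of $\Y$ of degree zero and one in the modes of $B\cap F$, and put $\W'=\W|_{B\cap F}$. Define
\[
\Y^+=\begin{cases}
\Y-\Y_0\odot\Exp(\W')&\text{if }d_0=1,\\
\Y-\Y_0\odot\Exp(\W')-\Exp'(\W',\Y_1-\Y_0\odot\W')&\text{if }d_0=2.
\end{cases}
\]
Here $\Y_0$ has columns in $\Rb^{I_j}$ in the first case, and is a row vector in the second. The matrix $\Y^+$ has only components of degree at least $d_0$. By Lemma~\ref{lem:exp}, $|\Y^+|_{\G_c}\lesssim\|\Ye\|$.

When inserted in \eqref{eq:Yc}, the subtracted terms give a sum of at most $N+1$ tensors. Each lies in some $\Lc_{\{n\}}$ and has norm $\lesssim\|\Ye\|$, again by Lemma~\ref{lem:exp}. By \eqref{eq:stationary}, their total inner product with $\Ee$ has magnitude $\lesssim\eta\|\Ye\|/M$. The rest of $\Ye_c$ is $\sum_{d\geq0}\Ye_{c,d}$, where
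\[
\Ye_{c,d}=\sum_{k\in c}y_k^+\otimes\Exp_d(w_k|_{F\setminus B})\otimes\theta_k,\qquad
\|\Ye_{c,d}\|\lesssim\frac{b^d}{\sqrt{d!}}\|\Ye\|,
\]
for a constant $b\lesssim1$.

Decompose $\Ye_{c,d}$ into the orthogonal components indexed by $A\subseteq F$. This decomposition does not depend on $B$. The component at $A$ vanishes unless $|A\cap B|=|A|-d\geq d_0$. That event has probability at most
\[
2^{|A|}M^{-(|A|-d)}\leq2^d(2/M)^{d_0}
\]
when $|A|-d\geq d_0$, and is empty otherwise. The Cauchy--Schwarz inequality in each component gives $\|\Eb\Ye_{c,d}\|^2\leq2^d(2/M)^{d_0}\,\Eb\|\Ye_{c,d}\|^2$. Summing over $c$ and $d$, we obtain
\[
\Eb\|\Ye\|^2=\Eb\ip{\Ee,\Ye}\lesssim\frac\eta M\,\Eb\|\Ye\|+\eta\sum_{c,d}\|\Eb\Ye_{c,d}\|\lesssim\eta M^{-d_0/2}\big(\Eb\|\Ye\|^2\big)^{1/2}.
\]
The conditional expectation of $\|\Ye\|^2$ is thus $\lesssim\eta^2M^{-d_0}$. Since the case $d_0=1$ has probability at most $1/M$, this proves \eqref{eq:second}. By Markov's inequality, with probability at least $9/10$,
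\begin{equation}\label{eq:sumsub}
\sum_{l,i}\|\Pm_{B_{li}}\Ee\|^2\lesssim\eta^2/M.
\end{equation}

Now let $C\subseteq B_{li}$ be a nonempty cell. The unfolding of $\Te$ along $C$ has rank at most $K$. By the Eckart--Young theorem, $\sigma_{D+1}(\mathbf X_{(C)})^2\leq\eta^2/(D+1-K)\leq\eta^2/(KM^2)$. The unfolding of $\Pm_C\Xe$ is $\mathbf X_{(C)}$ times an orthogonal projection of rank at most $K$. Hence $\|(\I-\Pj_C)\Pm_C\Xe\|\leq\eta/M$. As $\Te=\Pm_C\Xe-\Pm_C\Ee$,
\[
\|(\I-\Pj_C)\Te\|\leq\eta/M+\|\Pm_{B_{li}}\Ee\|.
\]
For $S\subseteq B_l$, the projection $\Pj_S$ is the product of the commuting projections $\Pj_{S\cap B_{li}}$. Therefore $\|(\I-\Pj_S)\Te\|^2\leq\sum_i\|(\I-\Pj_{S\cap B_{li}})\Te\|^2$, which is $\lesssim\eta^2/M$ by \eqref{eq:sumsub}.
\end{proof}

\begin{lemma}\label{lem:complete}
There is $\kappa\geq1$ depending only on $K$ such that, for every $M\geq2$, a feasible state with $\eta=\OPT+\gamma/4$ exists with probability at least $4/5$.
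\end{lemma}

\begin{proof}
Suppose the conclusions of Lemmas~\ref{lem:structure} and~\ref{lem:subspace} hold, and let $\delta_0=\eta/\sqrt M$. Let $\Z_l=\T^{B_l}$, with the weights $\omega_k$ absorbed in $\Z_1$. Put
\[
\U_l=\Pj_{B_l}\Z_l,\qquad\Gam_l=\Z_l^\top\Z_l.
\]
Then $\U_l$ is admissible and $\Gam_l\succeq\U_l^\top\U_l$. By Lemma~\ref{lem:subspace},
\begin{equation}\label{eq:ZU}
|\Z_l-\U_l|_{\G_{-l}}=\|(\I-\Pj_{B_l})\Te\|\lesssim\delta_0,\qquad
\Big\|\Te-\sum_ku_k\Big\|\leq\sum_l\|(\I-\Pj_{B_l})\Te\|\lesssim\delta_0.
\end{equation}
So \eqref{eq:state} holds if $\kappa$ is large enough.

We claim that every $S\subseteq B_l\setminus J$ passes. Let $\T$ be $\T^S$ with the signs from Lemma~\ref{lem:structure}(b), and write $\Z_l=\T\odot\Y$. Put $\V=\Pj_S\T$ and $\E=\T-\V$. The matrix $\V$ is admissible and its columns have norm at most 1. For all $l'$ we have $\|\V\|_{\G_{-l'}}\leq\|\T\|_{\G_{-l'}}\lesssim1$, which gives \eqref{eq:T1}. The same bounds then hold for $\G$. Moreover,
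\[
|\E\odot\Y|_{\G_{-l}}=\|(\I-\Pj_S)\Te\|\lesssim\delta_0,\qquad
|\E|_\G=|\T\odot\E\odot\Y|_{\G_{-l}}\lesssim\delta_0.
\]
Since $\ip{\V,\V}=\ip{\V,\T}=\one-\ip{\T,\E}$, and $\T$ has product columns,
\begin{align*}
\Z_l-\V\odot\ip{\V,\Z_l}&=\E\odot\Y+\V\odot\ip{\T,\E\odot\Y},\\
\Delta(\V)&=\big(\ip{\T,\E},\ -(\I-\Sym)(\E\odot\V+\T\odot\E)\big).
\end{align*}
By \eqref{eq:mult} and Lemma~\ref{lem:calc}(ii), the first matrix has $|\cdot|_{\G_{-l}}\lesssim\delta_0$ and the second has $|\cdot|_\G\lesssim\delta_0$. By \eqref{eq:ZU}, replacing $\Z_l$ with $\U_l$ changes the first by $\lesssim\delta_0$. None of the constants so far depends on $\kappa$ or $M$. Taking $\kappa$ to be the largest of them gives \eqref{eq:T2} and \eqref{eq:T3}, and proves the claim.

Finally, consider the pattern of this state and a bucket $B_l$. If both halves pass for some bit, then the sets added to the plan pass. If not, then by the claim $B_l$ contains an element $j$ of $J$, which is unique. Every half not containing $j$ passes, so the failing halves are exactly those containing $j$. Labels are distinct within a bucket, so the set added is $B_l\setminus\{j\}$, and it passes by the claim. The state is therefore feasible.
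\end{proof}

\subsection{Rounding a Feasible State}\label{sec:sound}

\begin{lemma}\label{lem:greedy}
Let $v\in\Hc_S$ be a unit vector, let $\phi$ be its greedy product vector, and let $r(v)=\|(\I-\Sym)(v\otimes v)\|^2$. Then $\|v-\phi\|^2\leq8r(v)$.
\end{lemma}

\begin{proof}
By construction, $0\leq\ip{v,\phi}\leq1$. It suffices to show that $4r(v)\geq1-\ip{v,\phi}^4$. This is clear for one mode. Otherwise, let $v=\sum_i\sqrt{\mu_i}\,a_i\otimes b_i$ be an SVD along the first mode, with $\mu_1$ largest. Then $\Sym(v\otimes v)$ is the orthogonal sum
\[
\sum_i\mu_i\,a_i\otimes a_i\otimes\Sym(b_i\otimes b_i)+\sum_{i<j}\sqrt{\mu_i\mu_j}\,(a_i\otimes a_j+a_j\otimes a_i)\otimes\Sym(b_i\otimes b_j).
\]
For $i\neq j$ we have $\|\Sym(b_i\otimes b_j)\|^2\leq1/2$, because the range of $\Sym$ consists of vectors invariant under exchange of the two full copies. Using $\sum_i\mu_i=1$,
\[
r(v)\geq\mu_1^2r(b_1)+\sum_{i<j}\mu_i\mu_j\geq\mu_1^2r(b_1)+\frac{1-\mu_1}2\geq\mu_1^2r(b_1)+\frac{1-\mu_1^2}4.
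\]
If $\phi'$ is the greedy product vector of $b_1$, then $\ip{v,\phi}^4=\mu_1^2\ip{b_1,\phi'}^4$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:round}
There is $\zeta>0$ depending only on $K$ and $\kappa$ with the following property. Let $\G$ be positive semidefinite. Suppose that $\V$ has columns of norm at most 1 in $\Hc_S$, that $\|\V\|_\G\leq\kappa$, and that $|\Delta(\V)|_\G\leq\delta$. Then the output of Algorithm~\ref{alg:round} satisfies
\[
\|\hat\V\|_\G\lesssim1,\qquad|\V-\hat\V|_\G\lesssim\delta.
\]
\end{lemma}

\begin{proof}
We write $\lesssim_\zeta$ for bounds that also depend on $\zeta$, until $\zeta$ has been chosen. By Lemma~\ref{lem:calc}(v) and \eqref{eq:glue}, it is enough to prove both bounds with respect to $\G_c$ for each cluster $c$. By Lemma~\ref{lem:calc} and \eqref{eq:glue},
\[
\|\V\|_{\G_c}\leq\kappa,\qquad\|\Delta(\V)\|_{\G_c}\lesssim1,\qquad|\Delta(\V)|_{\G_c}\lesssim_\zeta\delta.
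\]
Only the columns in $c$ are considered from now on.

Suppose first that all of them have $\|\Delta(v_k)\|\geq\zeta$. The row vector $\mathbf s=\ip{\Delta(\V),\Delta(\V)}$ has entries in $[\zeta^2,2]$, and it satisfies $\|\mathbf s\|_{\G_c}\lesssim1$ and $|\mathbf s|_{\G_c}\lesssim_\zeta\delta$. By Lemma~\ref{lem:calc}(iii),
\[
|\V|_{\G_c}\leq\|\V\|_{\G_c}\,\|1/\mathbf s\|_{\G_c}\,|\mathbf s|_{\G_c}\lesssim_\zeta\delta.
\]
So $\hat\V=0$ satisfies both bounds.

Otherwise, Lemma~\ref{lem:greedy} shows that all columns are within $O(\zeta)$ of $\phi$, with an absolute constant. Let $\mathbf v_0$ and $\V_1$ be the parts of $\V$ of degree zero and one with respect to $\phi$. For small $\zeta$, the entries of $\mathbf v_0$ lie in $[1/2,1]$. The algorithm returns
\[
\hat\V=\mathbf v_0\odot\Exp\big((1/\mathbf v_0)\odot\V_1\big).
\]
By Lemmas~\ref{lem:calc}(iii) and~\ref{lem:exp}, $\|\hat\V\|_{\G_c}\lesssim1$. The columns of $\hat\V$ are also within $O(\zeta)$ of $\phi$. Let $\Z$ be obtained by stacking $\V-\phi\one$ and $\hat\V-\phi\one$. Then $\|\Z\|_{\G_c}\lesssim1$, and Lemma~\ref{lem:calc}(iv) gives $\|\Z^{\odot K}\|_{\G_c}\lesssim\zeta$. These constants do not depend on $\zeta$, so we may fix $\zeta$ such that
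\begin{equation}\label{eq:nil}
2^K\|\Z^{\odot K}\|_{\G_c}\leq1/2.
\end{equation}

The difference $\E=\V-\hat\V$ has only components of degree at least two. Define $\F x=(\I-\Sym)(x\otimes\phi+\phi\otimes x)$. If $x$ lies in the component indexed by $A\neq\emptyset$, then $\Sym(x\otimes\phi)=\Sym(\phi\otimes x)$ has squared norm $2^{-|A|}\|x\|^2$. Hence
\[
\|\F x\|^2=(2-2^{2-|A|})\|x\|^2.
\]
The images of different components are orthogonal. It follows that $\|\F x\|\geq\|x\|$ for every $x$ with only components of degree at least two.

Since $\hat\V$ has product columns and $\V\odot\V-\hat\V\odot\hat\V=\E\odot\V+\hat\V\odot\E$,
\[
\F\E=(\I-\Sym)\big(\V\odot\V-\E\odot(\V-\phi\one)-(\hat\V-\phi\one)\odot\E\big).
\]
Take the Khatri--Rao product of this identity with $\Z^{\odot d}$. For $0\leq d<K$, this gives
\[
|\E\odot\Z^{\odot d}|_{\G_c}\leq\|\Z\|_{\G_c}^d\,|\Delta(\V)|_{\G_c}+2\,|\E\odot\Z^{\odot(d+1)}|_{\G_c}.
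\]
Chaining these $K$ inequalities and using \eqref{eq:nil}, we get $|\E|_{\G_c}\leq C\delta+\frac12|\E|_{\G_c}$ with $C\lesssim1$. Thus $|\E|_{\G_c}\lesssim\delta$.
\end{proof}

\begin{lemma}\label{lem:sound}
For every feasible state, every plan whose sets pass at it, and all choices of witnesses, lines 7 and 8 of Algorithm~\ref{alg:main} produce a rank-$K$ tensor with $\|\hat\Xe-\sum_ku_k\|\lesssim\delta$.
\end{lemma}

\begin{proof}
The sets $S_1,\ldots,S_p$ are disjoint, and $p\leq2L$. Let $\Q_{i,k}=v_{i,k}v_{i,k}^\top$ and $\hat\Q_{i,k}=\hat v_{i,k}v_{i,k}^\top$, acting on the modes in $S_i$. The vector $\prod_i\hat\Q_{i,k}u_k$ is a tensor product over buckets. Its factor in a bucket is the tensor product of the relevant $\hat v_{i,k}$ with a scalar or with a vector in the one uncovered mode. So it is a product vector, and $\hat\Xe$ has rank $K$.

We pass from $\sum_ku_k$ to $\hat\Xe$ in $2p$ steps. First we apply the operators $\Q_{i,k}$, one index $i$ at a time. If $S_i\subseteq B_l$, the change in step $i$ is
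\[
\sum_k\Q_{1,k}\cdots\Q_{i-1,k}(\I-\Q_{i,k})u_k.
\]
Applying $\Q_{i',k}$ to the $k$th term amounts to tensoring it with two copies of $v_{i',k}$ and contracting one of them. By Lemma~\ref{lem:calc}(ii), the contraction is one linear map for all $k$, of norm at most $\sqrt K$. The Gram matrix of $\bigodot_{l'\neq l}\U_{l'}$ is at most $\G_{-l}$, by the Schur product theorem. The norm of the change is therefore
\[
\lesssim\big|\V_1^{\odot2}\odot\cdots\odot\V_{i-1}^{\odot2}\odot(\U_l-\V_i\odot\ip{\V_i,\U_l})\big|_{\G_{-l}}\lesssim\delta,
\]
by \eqref{eq:T1} and \eqref{eq:T2}.

Next we replace $\Q_{i,k}$ by $\hat\Q_{i,k}$, one index at a time. Their difference is $(v_{i,k}-\hat v_{i,k})v_{i,k}^\top$, and $\U^\top\U\preceq\G$. By the same argument, the change in step $i$ has norm $\lesssim|\Z\odot(\V_i-\hat\V_i)|_\G$, where $\Z$ is a Khatri--Rao product of $2p-1$ matrices of the form $\V_{i'}$ or $\hat\V_{i'}$. Condition \eqref{eq:T1} and Lemma~\ref{lem:calc}(i) give $\|\V_{i'}\|_\G\leq\kappa$. Together with \eqref{eq:T3}, this lets us apply Lemma~\ref{lem:round} to every witness. Hence $\|\Z\|_\G\lesssim1$ and the change is $\lesssim\delta$. Summing over the $2p$ steps finishes the proof.
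\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
Choose $L$ by Lemma~\ref{lem:sample}, then $\kappa$ by Lemma~\ref{lem:complete}, and then $\zeta$ by Lemma~\ref{lem:round}. They depend only on $K$. By \eqref{eq:state} and Lemma~\ref{lem:sound}, the output obtained from a feasible state satisfies
\[
\|\Xe-\hat\Xe\|\leq\big(1+C_1/\sqrt M\big)\eta,
\]
where $C_1\geq2$ depends only on $K$. Take $M=\lceil C_1^2/\varepsilon^2\rceil$. By Lemma~\ref{lem:complete}, with probability at least $4/5$, line 6 finds a state with $\eta\leq\OPT+\gamma/2$. Then
\[
\|\Xe-\hat\Xe\|\leq(1+\varepsilon)(\OPT+\gamma/2)\leq(1+\varepsilon)\,\OPT+\gamma.
\]
The operation count was established in Section~\ref{sec:complexity}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tol}}\label{sec:proof-tol}

\begin{proof}
For $K=1,2,\ldots$, run Algorithm~\ref{alg:main} independently $\lceil\log_5\beta\rceil$ times, with accuracy $\varepsilon/2$ and $\gamma=\varepsilon\tau/2$. The error of each output can be computed from Gram matrices in $O(R^2\sum_nI_n)$ operations. Stop at the first output with error at most $(1+\varepsilon)\tau$, or return $\Xe$ if $K$ reaches $R$. If $K_\tau<R$, then $\OPT\leq\tau$ for $K=K_\tau$, and each run at that rank succeeds with probability at least $4/5$. So the procedure stops with $K\leq K_\tau$, except with probability at most $1/\beta$. Summing \eqref{eq:cost} over the runs gives the stated cost.
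\end{proof}

\section{Conclusion}

We have shown that a CP tensor can be reduced to a prescribed rank with nearly optimal error at a cost linear in its order. The part of the cost that is not polynomial depends only on the target rank and the accuracy. The proof rests on three observations. A $K$-term decomposition has only boundedly many exceptional modes. After the modes are hashed, a nearly optimal decomposition lies close to small subspaces that can be computed from the input. Product structure can be certified by polynomial constraints even when the terms cancel. It remains open whether the additive term can be reduced to $2^{\mathrm{poly}(K/\varepsilon)}$, and whether a comparable guarantee holds in floating point arithmetic.

\end{document}
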